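# Optimal Scaling of Nested Speculative Decoding in a Draft-and-Verify Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Lookahead Reasoning nests token-level speculation inside step-level speculation to make better use of parallel hardware. We determine how far such nesting scales, in a model with $L$ levels of fixed-length units, $M$ target positions per round, and free drafting and verification. Under independent acceptances, no decoder exceeds an explicit speedup $\Phi(M)$, and a simple scheduler approaches it as the units become long. Suppose in addition that $L$ is fixed, some draft candidate is always accepted, and its index has finite entropy $H_\ell$ at level $\ell$. Then $\Phi(M)\sim(\ln M)^L/(L!\,H_1\cdots H_L)$. Each level thus contributes another factor of $\ln M$, and splitting the budget as a product loses a factor of at least $L^L/L!$ asymptotically. Deep hierarchies of identical levels do much better. Under independent acceptances at any positive rate, $O(\ln M)$ levels give speedup $\Omega(M^{1-\varepsilon})$ for any fixed $\varepsilon>0$. When one of $K$ candidates is always accepted, we determine the worst-case number of rounds for $n$ tokens, for every $M$, up to a factor $n^{o(1)}$.

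## 1 Introduction

Reasoning models write long responses one token at a time, so their latency is governed by the number of sequential model calls. Speculative decoding (SD) [2] trades parallel work for fewer calls, but the exchange rate is poor. Under independent acceptances, the best draft tree with $M$ positions gives a speedup only logarithmic in $M$ [4, 5].

Fu et al. [1] proposed a way past the limits of token-level SD. Their method, Lookahead Reasoning, guesses whole reasoning steps, checks them for meaning, and runs token-level SD inside each step. They split the budget as $M=M_1M_2$ and prove that, in a range of parameters, the best split uses both levels. Their analysis covers single draft chains, whose speedup stays bounded as $M$ grows. It leaves open the question behind the method: once speculation is nested, how fast can the speedup grow with the budget, and which scheduler achieves that growth?

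Our starting point is to describe a speculative query only by the guesses on which it *still* depends. Once verified guesses are deleted, a query is described by one word of open guesses per level. Away from the ends of units, the same descriptions are available in every state, with the same success probabilities. An asynchronous scheduling problem therefore reduces to choosing a single set. When units are short, their ends cannot be ignored. We handle that case with token weights whose $\ell_p$ norm is bounded in every state, together with a schedule that meets the resulting bound.

We count target rounds and treat drafting and verification as free (§3.1). Our contributions are as follows.

1. **An optimal scheduler.** Under independent acceptances, we find the optimal speedup for every $M$ and $L$ in the limit of long units. The upper bound holds for all lengths and all adaptive decoders in the model (Theorem 1).
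2. **The scaling law at fixed depth.** If some candidate is always accepted and the entropies are finite, that optimum is asymptotic to $(\ln M)^L/(L!\prod_\ell H_\ell)$. For two levels it is $(\ln M)^2/(2H_1H_2)$, and product splits achieve at most half of it asymptotically. For finite candidate lists, the scheduler also has a guarantee that needs no independence (Theorem 2).
3. **Power laws at large depth.** With many identical levels and independent acceptances, the speedup becomes nearly linear in $M$, even with one draft candidate (Theorem 3). If one of $K$ candidates is always accepted, we give the exact worst-case exponent for every budget (Theorem 4).

## 2 Background

**Speculative Decoding.** A drafter proposes tokens, and the target model checks them in one parallel call. A single chain with acceptance rate $\alpha$ yields at most $1/(1-\alpha)$ tokens per call in expectation [2]. A draft tree offers several candidates at each position. A standard abstraction is that the $j$-th candidate is the accepted one with probability $a_j$, independently across positions [3, 4]. The best tree then consists of the $M$ likeliest nodes. If $\sum_j a_j=1$, its speedup is asymptotic to $\ln M/H$, where $H$ is the entropy of $(a_j)$ [4, 5].

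**Lookahead Reasoning.** In [1], the drafter also proposes whole steps. The target generates its own version of a step, and a verifier decides whether a drafted version has the same meaning. If so, generation continues from the drafted version. The target can therefore work on later steps before earlier ones are complete. Nothing in this mechanism is specific to two levels: steps could be grouped into sub-arguments, and those into larger units.

## 3 Method

This section defines the model and the scheduler, analyzes a fixed number of levels, and then turns to deep hierarchies. All proofs are in Appendix A.

### 3.1 Nested Speculation: Model and Scheduler

**Units.** Fix lengths $b_1,\dots,b_L\ge2$. A unit of level 1 is a token. A unit of level $\ell+1$ is a sequence of $b_\ell$ units of level $\ell$. The response, or *root*, has level $L+1$. A unit of level $\ell$ has $n_\ell=b_1\cdots b_{\ell-1}$ tokens, and $n=n_{L+1}$. Lookahead Reasoning has $L=2$.

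For each unit $u$ of level $\ell\le L$, the drafter offers $K_\ell\le\infty$ candidates. After the target has produced its own version, the verifier returns an *outcome* $X(u)$. This is the index of the accepted candidate, or $\bot$ if none is accepted and the target's version is kept.

**Contexts.** To represent every context a decoder might try, give each unit $U$ of level $\ell+1$ a child $U[w]$ for every word $w$ of outcomes with $|w|<b_\ell$. This child is the sub-unit at *position* $|w|+1$, in the context where the earlier sub-units had outcomes $w$. Its own *premises* are the statements
$$X(U[w_1\cdots w_{j-1}])=w_j,\qquad 1\le j\le |w|.$$
It also inherits all premises of $U$. The $b_\ell$ children whose own premises hold form the *path* of $U$. A unit is *true* if all its premises hold. Exactly $n$ tokens are true.

**Decoders.** In each round a decoder queries at most $M$ tokens, chosen adaptively and possibly at random. A token is *finished* once it has been queried. A larger unit is finished once all children on its path are finished. The decoder learns $X(u)$ exactly when $u$ is finished, so at any time each premise is *confirmed*, *refuted* or *open*.

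A token may be queried only after all its premises with value $\bot$ are confirmed, since its context does not exist before then. There is no other restriction on the order of work. Let $R$ be the number of rounds until the root is finished. The speedup of a decoder is $n/\mathbb E R$, and $S^*(M)$ is its supremum over decoders. Given the drafts and outcomes, all decoders return the same response, so scheduling does not affect accuracy.

**Independent acceptances.** Unless stated otherwise, all outcomes are independent. At level $\ell$ we have $\Pr[X=j]=a_{\ell,j}\in(0,1)$, and the remaining probability goes to $\bot$. We call $a_\ell$ the *profile* of the level. It is *complete* if $\sum_j a_{\ell,j}=1$. The draft chains analyzed in [1] have $K_\ell=1$.

**Labels.** A unit is *live* if it is unfinished, has no refuted premise, and has no open premise with value $\bot$. The *label* of a live token is $g=(g_1,\dots,g_L)$, where the word $g_\ell$ lists in order the values of its open premises about level-$\ell$ units. Larger live units are labeled in the same way, with empty words at the lower levels. The *weight* of a label is
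$$a(g)=\prod_{\ell=1}^L\ \prod_{\text{letters } j\text{ of }g_\ell}a_{\ell,j}.$$
Let $D$ be a set of $M$ heaviest tuples among all $L$-tuples of finite words of candidate indices, and put
$$\Phi(M)=\sum_{g\in D}a(g).$$
Our scheduler queries this same set of labels in every round.

**Algorithm 1 (Label Scheduler).** Until the root is finished, locate a token for each $g\in D$ as follows, and query all located tokens in one round. Start with $U$ equal to the root. For $\ell=L,\dots,1$, start with the empty word $w$ and repeatedly apply the first applicable rule:

1. If $|w|=b_\ell$, then $g$ *overflows*. Skip it in this round.
2. If $U[w]$ is finished, append its outcome to $w$.
3. If $g_\ell$ has an unread letter, read the next one and append it to $w$.
4. Otherwise replace $U$ by $U[w]$ and go to the next level.

The final $U$ is the located token.

### 3.2 Speedup Analysis for a Fixed Number of Levels

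**Theorem 1 (Optimal speedup).** Assume independent acceptances, and let $d$ be the length of the longest word appearing in $D$. Then
$$\frac{\Phi(M)}{1+d\,\Phi(M)\sum_{\ell}1/b_\ell}\ \le\ S^*(M)\ \le\ \Phi(M),$$
and Algorithm 1 achieves the lower bound. In particular, for fixed $M$, $L$ and profiles, $S^*(M)\to\Phi(M)$ as $\min_\ell b_\ell\to\infty$.

If $\alpha_\ell=\sum_j a_{\ell,j}<1$ at every level, then $\Phi(M)$ increases to the finite limit $\prod_\ell(1-\alpha_\ell)^{-1}$. Complete profiles give unbounded growth, which we describe next.

Call a decoder *rectangular* if, in each round, the labels of its live queries lie in some product set $D_1\times\dots\times D_L$ with $\prod_\ell|D_\ell|\le M$. This covers any scheme that runs $M_2$ steps at a time and gives each a token tree of the same shape with $M_1$ positions, including the hybrid of [1].

**Theorem 2 (Scaling law).** Fix $L$ and complete profiles with finite entropies $H_\ell=-\sum_j a_{\ell,j}\ln a_{\ell,j}$. Let $M\to\infty$ with $\min_\ell b_\ell/(\ln M)^{L+1}\to\infty$.

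(a) Under independent acceptances,
$$S^*(M)\sim\Phi(M)\sim\frac{(\ln M)^L}{L!\,H_1\cdots H_L}.$$

(b) Under independent acceptances, every rectangular decoder has speedup at most $(L!/L^L+o(1))\,S^*(M)$.

(c) Suppose all $K_\ell$ are finite, and drop the independence assumption. Give a level-$\ell$ unit the cost $c(u)=-\ln a_{\ell,X(u)}$. Let $\operatorname{vol}(v)$ be the product of the costs of a token $v$ and of its ancestors below the root. Uniformly over all assignments of outcomes other than $\bot$, Algorithm 1 satisfies
$$R\le(1+o(1))\,\frac{L!}{(\ln M)^L}\sum_{v\text{ true}}\operatorname{vol}(v).$$

The constants have a geometric meaning. The guesses behind a query can have total surprisal about $\ln M$, shared among the levels. The optimal scheduler uses the whole simplex of such allocations, while a product split uses a box inside it. In practical terms, a step that is less likely to be needed should get a smaller token tree.

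### 3.3 Optimal Speculation Strategies for Deep Hierarchies

Now let all levels have the same length $b\ge2$, so that $n=b^L$, and let the depth grow.

**Theorem 3 (Nearly linear speedup).** Assume independent acceptances with the same profile at every level, and let $\alpha\in(0,1)$ be its largest entry.

(a) For every fixed $M$, $\ \lim_{L\to\infty}S^*(M)=1+\alpha(M-1)$.

(b) For every $\varepsilon\in(0,1)$ there is a constant $C$, depending on $b$, the profile and $\varepsilon$, such that $S^*(M)\ge M^{1-\varepsilon}/C$ whenever $L\ge C\ln M$.

Part (b) applies to budgets up to a fixed power of $n$. For larger budgets we can determine the whole trade-off when one of $K$ candidates is always accepted. Put $Q_j=1+K+\dots+K^{j-1}$. For $0<\theta<1$ define
$$\rho=K^{-\theta/(1-\theta)},\qquad i=\max\{1\le j\le b:\ Q_j(1-\rho)\le1\},$$
$$z(\theta)=Q_i^{\theta}+(b-i)(1-\rho)^{1-\theta}.$$
Extend $z$ by its limits $z(0)=1$ and $z(1)=b$.

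**Theorem 4 (Exact exponent).** Fix integers $b,K\ge2$, and suppose every outcome lies in $\{1,\dots,K\}$. For $L\ge2$ and $M\ge1$ let
$$\Lambda=\sup_{0\le\theta\le1}\frac{z(\theta)^L}{M^{\theta}}.$$

(a) If the outcomes are independent and uniform, every decoder has $\mathbb ER\ge\Lambda$.

(b) Some deterministic decoder has $R\le\Lambda\cdot\exp\big(O(L^{2/3}\ln L)\big)$ for every assignment of outcomes. The implied constant depends only on $b$ and $K$.

Hence the optimal number of rounds is $\Lambda\, n^{o(1)}$ as $L\to\infty$, uniformly in $M$, both in the worst case and for uniform outcomes.

The endpoints $\theta=1$ and $\theta=0$ give the trivial bounds $n/M$ and $1$. The intermediate values account for the work lost to wrong guesses.

## 4 Numerical Examples

The following numbers evaluate the formulas above and are not measurements. The table gives long-unit speedups for $L=2$, with the same profile at both levels.

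| Profile | $M$ | One level only | Best product split | Optimum $\Phi(M)$ |
|---|---|---|---|---|
| $(0.6)$ | 16 | 2.50 | 4.73 | 4.87 |
| $(1/2,\,1/2)$ | 129 | 7.02 | 12.70 | 15.00 |

The first row has an acceptance rate and budget in the range considered in [1]. There the best product split is within 3% of the bound on all decoders. The gap is larger in the second row, which uses draft trees and a larger budget.

For deep hierarchies take $b=K=2$. Running all three children of a unit at once halves the time and triples the width, which gives speedup about $M^{0.63}$. By Theorem 4, the optimal exponent of $M$ is about $0.87$ at $M=n^{0.1}$, $0.79$ at $M=n^{0.5}$, and $0.72$ at $M=n$.

## 5 Related Work

**Speculative Decoding.** Rank-based acceptance profiles are used by Chen et al. [3]. Optimal one-level trees and their logarithmic speedup are analyzed by Kobus and Gündüz [4], through Tunstall codes, and by Pankratov and Alistarh [5], through renewal theory. Pan [6] proves a cross-entropy version for dependent text. The case $L=1$ of Theorems 1 and 2 is essentially contained in these works.

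Other uses of hierarchy or recursion address different settings. Hierarchical speculative decoding [7] stacks draft models at a single granularity. Ye et al. [8] analyze breadth-focused and depth-focused speculation over agent actions. Anari et al. [9] use recursive speculation for parallel sampling with stronger oracles. We know of no earlier optimality result over all schedulers for two or more nested levels.

**Speculative and Parallel Scheduling.** Ranking speculative work by the probability that it is needed is the principle of disjoint eager execution [10]. Garmon et al. [11] apply it to parallelizable tasks, maximizing instantaneous throughput. Theorem 1 shows that this principle also optimizes total latency for long nested units.

The scheduler in Theorem 3(a) adapts the width-one game-tree algorithm of Karp and Zhang [12]. For Theorem 4 we borrow the power-law task model of Prasanna and Musicus [13] and Brent's batching argument [14]. The new ingredients are the exact solution for speculative composition and its transfer to indivisible queries.

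## 6 Limitation and Conclusion

In this model and under the stated acceptance assumptions, nesting changes the growth rate of speculative decoding. One level gives $\ln M$, a fixed number $L$ of long levels gives $(\ln M)^L$, and deep hierarchies give a power of $M$.

The model is idealized. It does not charge for drafting, verification or prefilling drafted text, and these costs will limit wall-clock gains. Units at each level have equal length. The lower bounds on rounds do not cover decoders that predict a verdict from an unfinished unit or reuse work across different contexts. Long candidate lists may reduce accuracy when the verifier is imperfect, as observed in [1]. We do not determine the exact deep-hierarchy exponent for nonuniform profiles. Finally, how many useful levels real reasoning traces contain is an empirical question.

## References

[1] Y. Fu, R. Ge, Z. Shao, Z. Deng, H. Zhang. Scaling speculative decoding with Lookahead Reasoning. arXiv:2506.19830, 2025.

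[2] Y. Leviathan, M. Kalman, Y. Matias. Fast inference from transformers via speculative decoding. ICML, 2023.

[3] Z. Chen et al. Sequoia: Scalable and robust speculative decoding. NeurIPS, 2024.

[4] S. Kobus, D. Gündüz. Speculative sampling via exponential races. arXiv:2504.15475, 2025.

[5] S. Pankratov, D. Alistarh. Speculative decoding speed-of-light: Optimal lower bounds via branching random walks. arXiv:2512.11718, 2025.

[6] T. Pan. The budget decides the drafter: Cross-entropy rates for speculative decoding. arXiv:2612.04869, 2026.

[7] Fast inference via hierarchical speculative decoding. arXiv:2510.19705, 2025.

[8] N. Ye et al. Speculative actions: A lossless framework for faster agentic systems. arXiv:2510.04371, 2025.

[9] N. Anari et al. Parallel sampling via autospeculation. arXiv:2511.07869, 2025.

[10] A. K. Uht, V. Sindagi. Disjoint eager execution: An optimal form of speculative execution. MICRO, 1995.

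[11] A. Garmon, V. Ramakrishnaiah, D. Perez. Resource allocation for task-level speculative scientific applications: A proof of concept using Parallel Trajectory Splicing. arXiv:2010.11792, 2020.

[12] R. M. Karp, Y. Zhang. On parallel evaluation of game trees. Journal of the ACM 45(6), 1998.

[13] G. N. S. Prasanna, B. R. Musicus. Generalized multiprocessor scheduling and applications to matrix computations. IEEE Transactions on Parallel and Distributed Systems 7(6), 1996.

[14] R. P. Brent. The parallel evaluation of general arithmetic expressions. Journal of the ACM 21(2), 1974.

## A Proofs of the Speedup Bounds

Supporting lemmas are collected in §A.5. Lemma 1 shows that distinct live tokens have distinct labels. It also shows that, under independent acceptances, a live token with label $g$ is true with conditional probability $a(g)$.

Consider a decoder that stops almost surely. Let $B_t$ be the set of live tokens it queries in round $t$, and let $g_t(v)$ be the label of $v$ at the start of that round. Every true token is live when it is first queried. Hence, for any fixed token weights $y(v)\ge0$,
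$$\mathbb E\sum_{v\text{ true}}y(v)=\mathbb E\sum_{t=1}^{R}\ \sum_{v\in B_t}a(g_t(v))\,y(v).\tag{1}$$

### A.1 Proof of Theorem 1

**Step 1: Upper bound.** Take $y=1$ in (1). The left side is $n$. Each inner sum involves at most $M$ distinct labels, so it is at most $\Phi=\Phi(M)$. Thus $n\le\Phi\,\mathbb ER$.

**Step 2: Weight lost in one round.** The empty label belongs to $D$ and always locates a true unfinished token, so Algorithm 1 has $R\le n$. Its inner sum in (1) is $\Phi$ minus the weight of the overflowing labels.

Call a true unit $U$ of level $\ell+1$ *ending* in a round if it is live, its label belongs to $D$, and at most $d$ children on its path are unfinished.

Suppose $g\in D$ overflows inside a live unit $U$ of level $\ell+1$. Write $g_\ell=hh'$, where $h$ is the part read before the overflow. By Lemma 1, $h$ is nonempty. The label $g_U$ of $U$ is therefore strictly heavier than $g$, so $g_U\in D$.

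Let $E(U,h)$ be the event that $U$ is true and that the unfinished children passed by the walk have outcomes $h$. Its conditional probability is $a(g_U)a(h)$, where $a(h)$ is the product of $a_{\ell,j}$ over the letters of $h$. On this event the walk follows the path of $U$, and $h$ lists the outcomes of all unfinished children on that path. So $U$ is ending, and the events for different $h$ are disjoint.

For fixed $(U,h)$, the overflowing labels have distinct remainders $(g_1,\dots,g_{\ell-1},h')$. There are at most $M$ remainders, so their total weight is at most $\Phi$. These labels therefore weigh at most $\Phi\,a(g_U)a(h)$ in total. Summing over $h$ and $U$, the lost weight is at most $\Phi$ times the conditional expected number of ending units.

**Step 3: Counting ending units.** Whenever $U$ is ending, the label $g_U$ finishes a new true token inside $U$. At most $d\,n_\ell$ such tokens remain when $U$ is first ending, so it is ending in at most $d\,n_\ell$ rounds. There are $n/(b_\ell n_\ell)$ true units of level $\ell+1$. Now (1) gives
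$$n\ge\Phi\,\mathbb ER-\Phi\sum_\ell \frac{d\,n}{b_\ell},$$
which is the claimed lower bound. ∎

### A.2 Proof of Theorem 2

**Part (a).** Define the cost of a word or label as minus the logarithm of its weight. Let $V_\ell(x)$ be the total weight of the level-$\ell$ words of cost at most $x$. Let $\xi_1,\xi_2,\dots$ be independent copies of $-\ln a_{\ell,X}$ with $X\sim a_\ell$. They are positive and have mean $H_\ell$, so the elementary renewal theorem gives
$$V_\ell(x)=\sum_{k\ge0}\Pr[\xi_1+\dots+\xi_k\le x]\sim x/H_\ell .$$

The measure on $[0,1]$ with distribution function $s\mapsto V_\ell(xs)/x$ therefore converges weakly to Lebesgue measure divided by $H_\ell$. Take the product of these measures and evaluate it on the unit simplex, whose boundary has Lebesgue measure zero. The total weight $V(x)$ of the labels of cost at most $x$ thus satisfies
$$V(x)\sim\frac{x^L}{L!\,H_1\cdots H_L}.$$

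Labels of cost above $\ln M$ weigh less than $1/M$ each, so $\Phi(M)\le V(\ln M)+1$. Conversely, at most $e^xV(x)$ labels have cost at most $x$. For
$$x_M=\ln M-(L+1)\ln\ln M$$
and large $M$, this count is at most $M$. Then $D$ contains all labels of cost at most $x_M$, and $\Phi(M)\ge V(x_M)$. This proves the asymptotic formula for $\Phi$.

A complete profile has at least two letters. Words of length $\lceil\log_2M\rceil$ in two fixed letters supply at least $M$ labels of cost $O(\ln M)$. Letter costs are bounded below by a positive constant, so $d=O(\ln M)$. Hence $d\,\Phi(M)\sum_\ell1/b_\ell\to0$, and Theorem 1 gives $S^*(M)\sim\Phi(M)$.

**Part (b).** Fix $\eta>0$. As in part (a), the total weight of a nonempty set $D_\ell$ of level-$\ell$ words is at most
$$V_\ell(\ln|D_\ell|)+1\le\frac{(1+\eta)\ln|D_\ell|+C_\eta}{H_\ell}$$
for some constant $C_\eta$. By the AM–GM inequality, a product set of size at most $M$ has weight at most
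$$\frac{\big((1+\eta)(\ln M)/L+C_\eta\big)^L}{H_1\cdots H_L}.$$
By (1), this also bounds the speedup. Compare with part (a) and let $\eta\to0$.

**Part (c).** Let $x=x_M$, and let $c_0>0$ be the smallest letter cost. Fix a round and a point $s\in[0,\infty)^L$ with $\sum_\ell s_\ell\le x$. Descend from the root as follows. At a true unfinished unit $U$ of level $\ell+1$, lay the unfinished children on its path side by side, in order and starting at 0, as half-open intervals of lengths $c(u)$. Move to the child whose interval contains $s_\ell$. If there is none, the descent *fails at $U$*.

The level-$\ell$ word in the label of the chosen child has cost equal to the left endpoint of its interval, which is at most $s_\ell$. Every unit reached thus has a label of cost at most $x$, and this label lies in $D$.

If no descent fails in this round, every $s$ leads to a true token that is queried now. The points leading to a token $v$ lie in a box of volume $\operatorname{vol}(v)$. So the round finishes true tokens of total volume at least $x^L/L!$.

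If a descent fails at $U$, then at most $x/c_0$ children on its path are unfinished, and the label of $U$ finishes a true token inside $U$. The counting in Step 3 of §A.1 bounds the number of such rounds by $(xn/c_0)\sum_\ell1/b_\ell$. Therefore
$$R\le\frac{L!}{x^L}\sum_{v\text{ true}}\operatorname{vol}(v)+\frac{xn}{c_0}\sum_\ell\frac1{b_\ell}.$$
The total volume is at least $nc_0^L$, so the second term is negligible compared with the first, uniformly over outcomes. ∎

### A.3 Proof of Theorem 3

Number the candidates so that the first has probability $\alpha$.

**Part (a).** Every nonempty label weighs at most $\alpha$, so Theorem 1 gives $S^*(M)\le1+\alpha(M-1)$.

For the converse, let $g^{(\ell)}$ be the label whose only letter is a 1 at level $\ell$. In each round, query the *main token*, which has the empty label. Also query as many non-overflowing labels $g^{(\ell)}$ as possible, up to $M-1$, taking the lowest levels first.

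We claim that $g^{(\ell)}$ does not overflow if the level-$\ell$ unit $u=U[w]$ containing the main token is not in the last position. It suffices to show that $u'=U[w1]$ is unfinished. Consider an earlier query inside $u'$. It had the open premise $X(u)=1$, and by the choice of labels it had no other. So its label was $g^{(\ell)}$, and the main token of that round lay in $u$. Each query inside $u'$ was thus accompanied by a different newly finished true token of $u$. Since $u$ is unfinished, there have been fewer than $n_\ell$ such queries. Hence $u'$ is unfinished.

Consequently the inner sum in (1), with $y=1$, equals $1+\alpha(M-1)$ whenever the main token has a non-last position at $M-1$ or more levels. True tokens correspond to position vectors in $\{1,\dots,b\}^L$, and each is the main token at most once. The number of other rounds is therefore at most $n\delta_L$, where
$$\delta_L=\Pr[\operatorname{Bin}(L,1-1/b)<M-1]\to0.$$
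Now (1) gives $\mathbb ER\le n/(1+\alpha(M-1))+n\delta_L$.

**Part (b).** Choose an integer $M_0\ge3$ with $M_0^\varepsilon\ge3e/\alpha$, and put $q=\ln M_0$. By part (a), at some depth $L_0$ the decoder above has $\mathbb ER\le2b^{L_0}/(\alpha M_0)$ with budget $M_0$.

At a depth $k>L_0$, apply this decoder to the true units of level $L_0+1$ one after another. Its running time is a sum of $b^{k-L_0}$ bounded i.i.d. variables. By the law of large numbers and bounded convergence, we can fix $k$ so that this decoder $\mathcal A_1$ has running time $R_1$ with
$$\|R_1\|_q\le\frac{3b^k}{\alpha M_0}.$$

Define $\mathcal A_j$, for depth $jk$ and budget $M_0^j$, recursively. Run $\mathcal A_1$ on the top $k$ levels, treating the units $k$ levels below the root as tokens. Implement each of its rounds by running $\mathcal A_{j-1}$ on all requested units in parallel and waiting for the slowest.

The inner running times depend only on outcomes strictly inside those units, so they are independent of the outcomes seen by the outer decoder. The maximum of at most $M_0$ copies of $R_{j-1}$ has $q$-norm at most $M_0^{1/q}\|R_{j-1}\|_q=e\|R_{j-1}\|_q$. Condition on the outer outcomes and apply Minkowski's inequality. By induction,
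$$\|R_j\|_q\le e\,\|R_1\|_q\,\|R_{j-1}\|_q\le\Big(\frac{3e\,b^k}{\alpha M_0}\Big)^j\le\frac{b^{jk}}{M_0^{(1-\varepsilon)j}}.$$

Take $j=\lfloor\ln M/\ln M_0\rfloor$, using sequential decoding if $j=0$. If $L\ge k\ln M$, then $L\ge jk$, and we process the remaining top levels sequentially. The speedup is at least $M_0^{(1-\varepsilon)j}\ge M^{1-\varepsilon}/M_0$. So $C=\max(k,M_0)$ works. ∎

### A.4 Proof of Theorem 4

For $0<\theta<1$, put $p=1/(1-\theta)$, so that $\rho=K^{1-p}$. Put $r=b-i$ and define
$$\lambda_j=\begin{cases}1-\rho,&1\le j\le r,\\ K^{p(j-r-1)}/Q_i,&r<j\le b,\end{cases}\qquad y_j=\lambda_j^{1/p}.\tag{2}$$
Then $\sum_jy_j=r(1-\rho)^{1-\theta}+Q_i^\theta=z(\theta)$.

**Part (a).** Give a token with positions $(j_1,\dots,j_L)$ the weight $y(v)=\prod_\ell y_{j_\ell}$. The true tokens have total weight $z(\theta)^L$. Applying Lemma 2(iii) at every level shows that, in any state,
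$$\sum_{v\text{ live}}\big(a(g(v))\,y(v)\big)^p\le1.$$
By Hölder's inequality, each inner sum in (1) is at most $M^{1-1/p}=M^\theta$. Hence $\mathbb ER\ge z(\theta)^L/M^\theta$. The endpoints $\theta=0,1$ follow by taking limits.

**Part (b), Step 1: Paced procedures.** It is convenient to work in continuous time. A *procedure* issues queries at real times and receives each answer one time unit later. For real $m>0$, it is *$m$-paced* if it always issues at most $mt$ queries during $[0,t]$, for every $t$.

Let $T_h(m)$ be the infimum of the times within which a deterministic $m$-paced procedure can finish a unit of level $h+1$ for all outcomes. Waiting for time $1/m$ and then querying gives $T_0(m)\le1+1/m$.

Fix an integer $k\ge1$ and let $\sigma=K^{-bk}/2$. Lemma 4 states that, for all $\theta\in[0,1]$,
$$T_{h+k}(m)\le2kb\,z(\theta)^k\sup_{\sigma\le s\le1}s^\theta\,T_h(ms).\tag{3}$$

**Step 2: Solving the recurrence.** Let $F$ be the infimum of all affine functions that majorize $\ln z$ on $[0,1]$. It is concave and upper semicontinuous, and $F\ge\ln z\ge0$. The affine function $(\ln\Lambda+\theta\ln M)/L$ majorizes $\ln z$, so
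$$LF(\theta)-\theta\ln M\le\ln\Lambda\quad\text{for all }\theta.\tag{4}$$

Define the regularized Legendre transform
$$G_h(x)=\max_{0\le\theta\le1}\big[hF(\theta)-\theta x-k^2\theta^2\big].$$
Let $\theta_*$ be the maximizer for given $h$ and $x$. By strong concavity, the bracket is at most $G_h(x)-k^2(\theta-\theta_*)^2$ for every $\theta$. Adding $\theta\delta$ and maximizing gives, for every real $\delta$,
$$G_h(x-\delta)\le G_h(x)+\theta_*\delta+\frac{\delta^2}{4k^2}.\tag{5}$$

Put $E=\ln(2kb)+(\ln\sigma)^2/(4k^2)$, so that $E=\ln k+O(1)$. We claim that for all $j\ge0$ and all real $x$,
$$\ln T_{jk}(e^x)\le G_{jk}(x)+k^2+\ln2+jE.\tag{6}$$
For $j=0$ this follows from $G_0(x)\ge\max(0,-x)-k^2$ and $T_0(e^x)\le1+e^{-x}$.

For the inductive step, let $h=jk$. Apply (3) with $\theta=\theta_*$ and write $s=e^{-\delta}$, where $0\le\delta\le-\ln\sigma$. The induction hypothesis and (5) give
$$\ln T_{h+k}(e^x)\le kF(\theta_*)+G_h(x)+k^2+\ln2+(j+1)E.$$
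Since $kF(\theta_*)+G_h(x)\le G_{h+k}(x)$, this proves (6).

Take $k=\lceil L^{1/3}\rceil$ and $j=\lfloor L/k\rfloor$. Processing the top $L-jk$ levels sequentially gives $T_L(M)\le b^kT_{jk}(M)$. By (4) and $F\ge0$, we have $G_{jk}(\ln M)\le\ln\Lambda$. Hence
$$\ln T_L(M)\le\ln\Lambda+O\big(k^2+(L/k)\ln k\big)=\ln\Lambda+O(L^{2/3}\ln L).$$

**Step 3: Returning to rounds.** Take an $M$-paced procedure that finishes by time $t=T_L(M)+1$, and group its queries by the integer part of their issue time. The queries of each group are determined by the answers to earlier groups. There are at most $t+1$ groups and at most $Mt$ queries. Splitting each group into batches of size at most $M$ gives a decoder with at most $2t+1$ rounds. Since $\Lambda\ge1$, part (b) follows. ∎

### A.5 Supporting Lemmas

**Lemma 1.** Consider any state in which the root is unfinished.

(i) Distinct live tokens have distinct labels. The walk in Algorithm 1 for $g$ either overflows or returns the live token with label $g$. It cannot overflow at a level without reading a letter at that level.

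(ii) Under independent acceptances, given the history, the outcomes of unfinished units are independent and have their original laws. In particular, a live unit with label $g$ is true with conditional probability $a(g)$.

*Proof.* (i) If $U$ is finished, every child of $U$ without a refuted premise lies on its path and is finished. It follows that the parent of a live unit is live.

Now let $U$ be live. An unfinished child $U[w]$ is live exactly when each letter of $w$ is either the known outcome of a finished child or a candidate index guessed for an unfinished child. The walk inserts letters of the first kind and reads letters of the second kind from $g_\ell$. So it recovers $w$ from $g_\ell$, and it stops only at live children. If it overflowed without reading a letter, the whole path of $U$ would be finished, which is impossible. Apply this argument at each level.

(ii) Whether a unit is finished is determined by the queries and by the revealed outcomes of lower-level units. Thus outcomes are revealed one at a time, working upward within each round, with each choice depending only on earlier information and the decoder's own randomness. Such an adaptive exposure leaves the unrevealed variables independent with their original laws. The open premises of a live unit concern distinct unfinished units, so their probabilities multiply. ∎

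**Lemma 2.** With the numbers in (2), put $N_j=\sum_{t=0}^{b-j}\rho^t\lambda_{j+t}$ and $N_{b+1}=0$.

(i) For $j<b$, we have $\lambda_j\le\lambda_{j+1}\le K^p\lambda_j$. The second inequality is an equality exactly when $j>r$.

(ii) $N_j=1$ for $j\le r+1$, and $N_j\le1$ for all $j$.

(iii) For any live unit $U$ of level at least 2, in any state,
$$\sum_{u\text{ live child of }U}K^{-p\,t(u)}\lambda_{j(u)}\le1,$$
where $j(u)$ is the position of $u$ and $t(u)$ is the number of its own premises that are open.

*Proof.* Since $Q_j-1=KQ_{j-1}$ and $\rho=K^{1-p}$, for $j\ge2$ we have
$$Q_j(1-\rho)\le1\iff Q_j\ge K^pQ_{j-1}.\tag{7}$$

(i) Only the case $j=r\ge1$ needs an argument. The definition of $i$ gives $1-\rho\le1/Q_i$. Here $i<b$, so maximality gives $Q_{i+1}(1-\rho)>1$. By (7), $K^pQ_i>Q_{i+1}$. Hence $1/Q_i<K^p(1-\rho)$.

(ii) For $0\le t<i$, direct summation gives $N_{r+1+t}=K^{pt}Q_{i-t}/Q_i$. This equals 1 for $t=0$, and it is at most 1 by repeated use of (7). For $j\le r$, use $N_j=1-\rho+\rho N_{j+1}$.

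(iii) Let $w$ be a word with no refuted letter. Let $W(w)$ be the sum in (iii) restricted to children whose words extend or equal $w$, counting only the open premises that come after $w$. Put $W(w)=0$ when $|w|=b$. We show by downward induction on $j=|w|+1$ that
$$W(w)\le\max_{j\le j'\le b+1}N_{j'}.$$

If $U[w]$ is finished with outcome $x$, then $W(w)=W(wx)$, and the bound follows. Otherwise, by the induction hypothesis there is $j'\ge j+1$ with
$$W(w)=\lambda_j+K^{-p}\sum_{x=1}^KW(wx)\le\lambda_j+\rho N_{j'}\le\lambda_{j'-1}+\rho N_{j'}=N_{j'-1}.$$
The last inequality uses (i). Taking $w$ empty and using (ii) finishes the proof. ∎

For the next lemma, consider a hierarchy with $k$ levels, lengths $b$ and outcomes in $\{1,\dots,K\}$. Replace its tokens by divisible *tasks*. Each task needs one unit of work and runs at speed $s^\theta$ when it holds a share $s$ of the machine. Shares must sum to at most 1 at all times. An outcome may be used only after its unit is finished.

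**Lemma 3.** For $0<\theta<1$, some deterministic schedule finishes the root at time exactly $z(\theta)^k$ for all outcomes. Each task holds a positive share during at most $kb$ intervals, and its share is constant on each of them.

*Proof.* First let $k=1$. The schedule has phases $j=1,\dots,r+1$. Throughout phase $j$, exactly the first $j-1$ tasks on the path are finished. Give each of the $K^t$ live tasks at position $j+t$ the share $K^{-pt}\lambda_{j+t}$. The shares sum to $N_j=1$.

Live tasks at the same position have always had equal shares. By Lemma 2(i), shares decrease strictly with position up to position $r+1$ and are equal from there on. So for $j\le r$, the task at position $j$ finishes before any other live task, and this ends phase $j$. In phase $r+1$, all live tasks finish together, which finishes the root.

To find the total time, multiply the work done on the path task at each position $j'$ by $y_{j'}$ and add. During phase $j$, this quantity grows at rate
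$$\sum_t\lambda_{j+t}^{1/p}\big(K^{-pt}\lambda_{j+t}\big)^\theta=\sum_t\rho^t\lambda_{j+t}=1,$$
because $1/p+\theta=1$ and $p\theta=p-1$. It starts at 0 and ends at $z(\theta)$, so the total time is $z(\theta)$.

For $k>1$, stretch this schedule by the factor $z(\theta)^{k-1}$ and replace each task by a copy of the schedule for $k-1$ levels. When a copy holds share $s$, multiply all its internal shares by $s$. All its speeds are then multiplied by $s^\theta$, so the copy behaves as one task of size $z(\theta)^{k-1}$. The total time is $z(\theta)^k$.

The share of a bottom task is a product of $k$ factors. Each factor changes at most $b-1$ times before the task is finished or dropped. This gives at most $kb$ intervals. ∎

**Lemma 4.** Inequality (3) holds for all $h\ge0$, $k\ge1$, $m>0$ and $\theta\in[0,1]$.

*Proof.* Let $0<\theta<1$, and choose any $c>\sup_{\sigma\le s\le1}s^\theta T_h(ms)$. Treat the units of level $h+1$ as the tasks of Lemma 3. There are $Q_b^k\le K^{bk}$ of them. Simulate that schedule with time stretched by the factor $2kbc$.

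Whenever a task begins an interval of constant share $s>0$, put
$$\tilde s=(s+K^{-bk})/2\in[\sigma,1].$$
Start a fresh $m\tilde s$-paced procedure on that unit, chosen to finish within time $c\tilde s^{-\theta}\le2cs^{-\theta}$. It ignores earlier work on the unit and is aborted when the interval ends. The values $\tilde s$ sum to at most 1 at all times, so the combined procedure is $m$-paced.

Suppose the simulated schedule finishes a task after intervals of unstretched lengths $\tau_1,\tau_2,\dots$ with shares $s_1,s_2,\dots$. Then $\sum_j\tau_js_j^\theta=1$, and there are at most $kb$ terms. Some interval therefore has $\tau_j\ge s_j^{-\theta}/(kb)$. Its stretched length is at least $2cs_j^{-\theta}$, so the procedure started in that interval really finishes the unit.

It follows that every outcome is known by the time the simulation needs it, and the root is finished by time $2kbc\,z(\theta)^k$. Letting $c$ decrease to the supremum proves (3) for $0<\theta<1$. The endpoints follow by taking limits, since $s^\theta$ is continuous in $\theta$ uniformly for $s\in[\sigma,1]$. ∎
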